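# A Short Proof of the $\sqrt2-1$ Threshold for Free Privacy Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feigenbaum, Mitzenmacher, and Zervas study a website that chooses how costly it is to opt out of targeted advertising. Their main single-site theorem assumes that users' utilities for the targeted and private services are independent standard normal variables. It says that a free opt-out maximizes revenue if a private user brings in at least $\sqrt2-1$ times the revenue of a targeted user. We prove this with one linear substitution, without differentiating, evaluating an integral, or estimating a Gaussian tail. For standard bivariate normal utilities with correlation $\rho$, the same substitution proves their generalized threshold when $-1<\rho\le 1/2$. For $1/2<\rho<1$, we show that their threshold is too low, and we find the correct one. We also give a short classification of the pure equilibria in their two-site example.

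## 1 Introduction

An ad-supported website can discourage the use of a privacy option by making it inconvenient. Some of the discouraged users then accept targeted ads, which raises revenue. Others leave the site, which lowers it.

Feigenbaum, Mitzenmacher, and Zervas [4] model this trade-off. Let $\gamma$ be the revenue from a private user divided by the revenue from a targeted user. They prove that, for independent standard normal utilities, the privacy option should be free whenever $\gamma\ge\sqrt2-1$ [4, Theorem 1]. Their proof differentiates the two market shares, evaluates the resulting integrals in terms of the error function, and solves for the break-even value of $\gamma$ at each cost. It then shows that this value is monotone, using another differentiation and an inequality of Ruskai and Werner [6].

We ask whether the users who switch and the users who leave can instead be compared directly. They can, and the $\sqrt2$ in the theorem turns out to be the area factor of a linear map from the first group to the second. Our contributions are:

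- A self-contained proof of the full $\sqrt2-1$ theorem. Its only estimate is $x^2+(x+t)^2>2x^2+t^2$ for $x,t>0$. The proof consists of Equation 2 and Section 3.2.
- The exact threshold for standard bivariate normal utilities with any correlation $-1<\rho<1$. It confirms [4, Theorem 2] for $\rho\le1/2$ and corrects it for $\rho>1/2$.
- A short derivation of all pure equilibria in the two-site example of [4]. It recovers [4, Theorem 3] and finds an additional family that can occur only at boundary parameter values.

Throughout, statements from [4] are cited as they appear in the arXiv version.

## 2 Related Work

The original argument is the only earlier proof of the $\sqrt2-1$ theorem that we know. The models, the constant $\sqrt2-1$, and the expression $1/(1+\sqrt{2-2\rho})$ are all due to [4]. Several of our tools also have precedents.

Baricz [1] derives monotonicity properties of the Gaussian Mills ratio from the identity
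$$e^{t^2/2}\int_t^\infty e^{-x^2/2}\,dx=\int_0^\infty e^{-x^2/2-xt}\,dx;$$
see Gasull and Utzet [5] for its earlier history. This identity could replace the Ruskai–Werner inequality in [4], although the computation of the break-even value would remain. The cross term that we discard plays the role of $xt$ here. Discarding it in the joint density at the outset removes that computation as well.

Shapiro [7] and Conlon and Mortimer [3] discuss the *diversion ratio*, the fraction of a product's lost customers who move to a given substitute. Our division of users into switchers and leavers is this standard accounting. For high correlations we also use the classical interpretation of bivariate normal probabilities as angles, associated with Sheppard [8].

Conitzer, Taylor, and Wagman [2] also study a firm that may control the cost of privacy. Their users seek anonymity in order to escape price discrimination, so their model and results differ from those here.

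## 3 Single-provider case

We first recall the model of [4]. A user has random utilities $X$ for the targeted service and $Y$ for the private service; these are $U^S$ and $U^P$ in [4]. The provider attaches a cost $c\ge0$ to the private service. Each user takes the best of $X$, $Y-c$, and the utility $0$ of abstaining. The fractions of targeted and private users are therefore
$$s(c)=\Pr[X\ge0,\ Y-X<c],\qquad p(c)=\Pr[Y\ge c,\ Y-X\ge c].$$
Up to a positive constant factor, revenue is $r(c)=s(c)+\gamma p(c)$, where $0<\gamma\le1$. We allow $c=\infty$, meaning that no privacy option is offered. Note that $r(c)\to r(\infty)$ as $c\to\infty$.

When the cost rises from $0$ to $c$, some users give up the private service. Those with $X\ge0$ *switch* to the targeted service, and those with $X<0$ *leave*. The two groups have sizes
$$A(c)=\Pr[X\ge0,\ 0\le Y-X<c],\qquad B(c)=\Pr[X<0,\ 0\le Y<c].\tag{1}$$
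Each switcher adds $1-\gamma$ to revenue and each leaver subtracts $\gamma$, so
$$r(c)-r(0)=(1-\gamma)A(c)-\gamma B(c).\tag{2}$$

### 3.1 Normal utilities

Let $(X,Y)$ be standard bivariate normal with correlation $-1<\rho<1$. Its density $f$ is a positive, strictly decreasing function of
$$Q(x,y)=x^2-2\rho xy+y^2.$$
The main theorem needs no other property of the normal distribution.

### 3.2 Uncorrelated utilities, $\rho=0$

The map $(x,y)\mapsto(-\sqrt2\,x,\ y-x)$ carries the switchers onto the leavers, apart from boundary points. It multiplies areas by $\sqrt2$, and it moves switchers closer to the origin, where the density is higher. The following lemma writes this out.

**Lemma 1.** *If $\rho=0$, then $B(c)>\sqrt2\,A(c)$ for every $c>0$.*

*Proof.* For $x,t>0$ we have $2x^2+t^2<x^2+(x+t)^2$, and so $f(-\sqrt2\,x,t)>f(x,x+t)$. Hence
$$B(c)=\sqrt2\int_0^c\!\!\int_0^\infty f(-\sqrt2\,x,\,t)\,dx\,dt>\sqrt2\int_0^c\!\!\int_0^\infty f(x,\,x+t)\,dx\,dt=\sqrt2\,A(c).\qquad\square$$

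The condition $\gamma\ge\sqrt2-1$ is the same as $1-\gamma\le\sqrt2\,\gamma$. Under it, Equation 2 and Lemma 1 give
$$r(c)-r(0)\le\gamma\bigl(\sqrt2\,A(c)-B(c)\bigr)<0\qquad\text{for every }c>0.$$
This proves the main theorem.

**Theorem 1** ([4, Theorem 1])**.** *Suppose that the two utilities are independent standard normal variables and that $\gamma\ge\sqrt2-1$. Then $c=0$ is the unique revenue-maximizing cost.*

*Remark 1.* Integrating $t$ over $[c,c']$ instead of $[0,c]$ shows that, under the same hypotheses, revenue is strictly decreasing in the cost. With weak inequalities, the proof also shows that $c=0$ is optimal for $\gamma\ge\sqrt2-1$ under every density that is a nonincreasing function of $x^2+y^2$.

### 3.3 Correlated utilities, $\rho\ne0$

By Equation 2, a free option is optimal exactly when $(1-\gamma)/\gamma\le B(c)/A(c)$ for all $c>0$. We therefore find the infimum of this ratio. For $-1<\rho<1$, put
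$$\theta=\arccos\rho,\qquad \beta=\frac{\pi-\theta}{2},\qquad \sigma=\sqrt{2-2\rho}=2\sin\frac\theta2.$$

**Lemma 2.** *The infimum of $B(c)/A(c)$ over $0<c<\infty$ is $\sigma$ if $-1<\rho\le1/2$. If $1/2<\rho<1$, it is $\theta/\beta$, which is strictly less than $\sigma$.*

*Proof.* Suppose first that $\rho\le1/2$, so that $\sigma\ge1\ge2\rho$. For $x,t\ge0$,
$$Q(x,x+t)=\sigma^2x^2+\sigma^2xt+t^2\ \ge\ \sigma^2x^2+2\rho\sigma xt+t^2=Q(-\sigma x,t).\tag{3}$$
As in Lemma 1,
$$B(c)=\sigma\int_0^c\!\!\int_0^\infty f(-\sigma x,t)\,dx\,dt\ \ge\ \sigma\int_0^c\!\!\int_0^\infty f(x,x+t)\,dx\,dt=\sigma A(c).$$
The two inner integrals are positive, and they are continuous in $t$ by dominated convergence. They agree at $t=0$, where Equation 3 is an equality. Thus $B(c)/A(c)\to\sigma$ as $c\to0$.

Now suppose that $\rho>1/2$. Then $0<\theta<\pi/3<\beta<\pi/2$, so $k=\theta/\beta$ lies in $(0,1)$. Let $(R,\alpha)$ be the polar coordinates of a pair of independent standard normal variables. The angle $\alpha$ is uniform on $[0,2\pi)$ and independent of $R$. We may take
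$$X=R\sin(\alpha-\theta),\qquad Y=R\sin\alpha,$$
since these are jointly normal with mean $0$, variance $1$, and correlation $\cos\theta$. Then
$$Y-X=\sigma R\cos(\alpha-\theta/2)=\sigma R\sin(\theta+\beta-\alpha).$$
Up to null sets, the event $\{X<0\le Y\}$ is $\{0<\alpha<\theta\}$, and the event $\{0\le X\le Y\}$ is $\{\theta<\alpha<\theta+\beta\}$. Substitute $\alpha=ku$ in the first and $\alpha=\theta+\beta-u$ in the second. Equation 1 becomes
$$B(c)=\frac{k}{2\pi}\int_0^\beta\Pr[R\sin ku<c]\,du,\qquad A(c)=\frac1{2\pi}\int_0^\beta\Pr[\sigma R\sin u<c]\,du.\tag{4}$$

Strict convexity of the tangent gives $\tan ku<k\tan u$ on $(0,\beta]$. The function $\sin ku/\sin u$ therefore has positive logarithmic derivative $k\cot ku-\cot u$. It increases strictly from its limit $k$ at $0$ to the value $\sin\theta/\sin\beta=\sigma$ at $\beta$. Hence $k<\sigma$, and $\sin ku\le\sigma\sin u$ on $(0,\beta]$. Equation 4 now gives $B(c)\ge kA(c)$. As $c\to\infty$, both integrands in Equation 4 increase to $1$, so $B(c)/A(c)\to k$. $\square$

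Solving $(1-\gamma)/\gamma\le\inf B/A$ for $\gamma$ gives the exact threshold.

**Theorem 2.** *Suppose that the utilities are standard bivariate normal with correlation $-1<\rho<1$. Then $c=0$ maximizes revenue if and only if*
$$\gamma\ \ge\ \begin{cases}\dfrac{1}{1+\sqrt{2-2\rho}}&\text{for }\rho\le 1/2,\\[2.5ex] \dfrac{\pi-\arccos\rho}{\pi+\arccos\rho}&\text{for }\rho>1/2.\end{cases}$$

*Remark 2.* Theorem 2 of [4] asserts that $\gamma\ge1/(1+\sigma)$ suffices at every correlation. That value is obtained there from the break-even condition at $c=0$ alone. Since $\theta/\beta<\sigma$ for $1/2<\rho<1$, the assertion fails throughout that range.

For example, take $\rho=\sqrt3/2$ and $\gamma=2/3$. Here $\sigma^2=2-\sqrt3>1/4$, so $\gamma>1/(1+\sigma)$. By symmetry, $s(0)=p(0)=(\theta+\beta)/(2\pi)=7/24$, and thus
$$r(0)=\frac{35}{72}<\frac12=r(\infty).$$
Every sufficiently large finite cost therefore earns more than a free option.

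The assertion of [4] does hold at the two degenerate correlations, directly from Equation 2. At $\rho=-1$ we have $A(c)=0$, and at $\rho=1$ its hypothesis forces $\gamma=1$.

## 4 The two-player game

We turn to the two-provider example of [4], which is independent of Section 3. The original analysis solves a pair of first-order conditions and then evaluates second derivatives at the solution. Both steps can be avoided by treating a player's share of the private market as its decision variable.

### 4.1 The prisoners' dilemma example

Player $i\in\{1,2\}$ has an initial market share $s_i\ge0$, with $s_1+s_2\le1$. It earns $v_i>0$ per targeted user and $\gamma_iv_i$ per private user, where $0<\gamma_i\le1$. The players simultaneously choose costs $c_i\in[0,\infty]$. Write $j$ for the opponent of $i$. A fraction $F$ of all users becomes private, and player $i$ receives a share $H_i$ of them, where
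$$F=\exp\Bigl(-\frac{c_1c_2}{c_1+c_2}\Bigr),\qquad H_i=\frac{c_j}{c_1+c_2}.$$
If exactly one cost is infinite, these expressions are read as limits. At $(0,0)$ we set $F=1$ and $H_i=1/2$. At $(\infty,\infty)$ we set $F=H_i=0$. The payoffs are
$$r_i=v_i\bigl(s_i+F\,(\gamma_iH_i-s_i)\bigr).\tag{5}$$

### 4.2 Computation of equilibria

**Theorem 3.** *The pure Nash equilibria of this game are exactly the following:*

1. *$c_1=c_2=0$, always, with $r_i=v_i\gamma_i/2$;*
2. *$c_1=c_2=\infty$, provided that $s_i\ge\gamma_i$ for both players, with $r_i=v_is_i$;*
3. *$c_i=\infty$ and $0<c_j<\infty$, provided that $s_j=\gamma_j$ and $s_i(1-e^{-c_j})\ge\gamma_i$.*

*Remark 3.* When $s_i\ne\gamma_i$ for both players, this is [4, Theorem 3]. The third family is not listed there. It occurs, for instance, when $s_1=s_2=\gamma_1=1/2$, $\gamma_2=1/4$, $c_1=\ln2$, and $c_2=\infty$.

*Proof.* We first find the best responses.

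**Lemma 3.** *Fix the opponent's cost $c_j=b$.*

*(a) If $b=0$, the only best response is $0$.*

*(b) If $0<b<\infty$, the best responses are whichever of $0$ and $\infty$ pays more, or both if they tie. They pay $v_i\gamma_i$ and $v_is_i(1-e^{-b})$, respectively.*

*(c) If $b=\infty$, the only best response is $0$ when $\gamma_i>s_i$, and $\infty$ when $\gamma_i<s_i$. Every cost is a best response when $\gamma_i=s_i$.*

*Proof.* In case (a), cost $0$ pays $v_i\gamma_i/2$ and every other cost pays nothing. In case (c), Equation 5 reads $r_i/v_i=s_i+e^{-c_i}(\gamma_i-s_i)$, from which the claim follows.

In case (b), the share $h=b/(c_i+b)$ runs from $1$ to $0$ as $c_i$ runs from $0$ to $\infty$. In this variable,
$$\frac{r_i}{v_i}=s_i+e^{-b(1-h)}(\gamma_ih-s_i).$$
The derivative in $h$ has the sign of $\gamma_i+b(\gamma_ih-s_i)$, which is strictly increasing in $h$. From any interior point, the payoff therefore rises strictly all the way to at least one endpoint. $\square$

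By (a), $(0,0)$ is an equilibrium, and no other equilibrium contains a zero cost. By (b), the two costs in an equilibrium cannot both lie in $(0,\infty)$. By (c), $(\infty,\infty)$ is an equilibrium exactly when $s_i\ge\gamma_i$ for both players.

The remaining profiles have $c_i=\infty$ and $0<c_j<\infty$. By (c), player $j$ is best responding exactly when $s_j=\gamma_j$. By (b), player $i$ is best responding exactly when $s_i(1-e^{-c_j})\ge\gamma_i$. $\square$

## 5 Conclusion

Under independent standard normal utilities, any positive cost of privacy drives away more than $\sqrt2$ users for each user that it converts to targeted ads. One linear map shows this, and the $\sqrt2-1$ theorem follows at once.

The same comparison shows where a marginal analysis is reliable. For standard bivariate normal utilities with $-1<\rho\le1/2$, the threshold is determined by very small costs. For $1/2<\rho<1$, it is determined by withdrawing the privacy option altogether. A provider in that range may lose revenue from a slight inconvenience and still gain from a large one.
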